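# On the Hardness of Designing Short Output Codes for Multiclass Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code solves a problem with $k$ classes by combining $l$ classifiers through a $k\times l$ matrix. For continuous codes and linear classifiers, either part can be optimized efficiently while the other is held fixed. We study the problem of designing the two together, which Crammer and Singer left open. Whenever a consistent code exists, linear programming finds one of length $k-1$. We show that not even one column can be saved in polynomial time unless P = NP. For every $k\ge4$ it is NP-hard to find a consistent code of length $k-2$, even if one of length $2$ exists. The proof rests on a gap between rank one and full rank for matrices that range over a polytope. We then allow errors and arbitrary decoding rules. For Gaussian classes that a code of length $k^{\epsilon}$ separates almost perfectly, it is NP-hard to find $k^{1-\epsilon}$ linear functions from which any decoder attains accuracy above $k^{-\epsilon/4}$. Both reductions are deterministic, and neither uses the PCP theorem.

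## 1 Introduction

Recognizing a character, a phoneme or an object means choosing one label out of many. When the number of labels $k$ is large, a separate predictor for each label is expensive. One would rather learn a few predictors that all the classes share.

Output codes [8, 1] are a standard way to do so. Each class receives a codeword of length $l$, each of the $l$ positions receives a classifier, and an instance is assigned to the class whose codeword best matches the outputs. Crammer and Singer [5] asked how a code should be designed for a given problem. For fixed classifiers they proved that designing a discrete code is NP-hard, while designing a continuous code is a convex program. Their multiclass support vector machine is the case in which the classifiers are the coordinates of the instance. They left open how to combine the design of the code with the learning of the classifiers.

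Later work has approached the joint problem by alternating optimization [7, 18], trace-norm regularization [2] and gradient descent on low-rank factorizations [20]. Statisticians meet it as discriminant analysis with unequal covariances [13]. These methods do not guarantee a short code when one exists. Predefined codes are no substitute, since their approximation error can be very large [6].

The closest hardness results concern other problems. Khot and Saket [12] showed that an intersection of two halfspaces is hard to learn weakly by any function of a constant number of halfspaces. Chawin and Haviv [4] proved a gap between ranks $d$ and $2^{(1-o(1))d/2}$, for constant $d$, in positive semidefinite completion. Guruswami, Ren and Tang [10] considered spaces of $n\times n$ matrices in characteristic two. They proved that rank one is NP-hard to distinguish from rank above any constant, and obtained a gap of $n^{c/\log\log n}$ under a stronger assumption. All these gaps are far below the trivial upper bound.

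We determine the approximability of the shortest consistent code exactly. In Sec. 3 we show that it is NP-hard to tell whether a polytope of matrices contains a matrix of rank one or only matrices of full rank. In Sec. 4 we deduce that it is NP-hard to tell whether a sample has a consistent code of length $2$ or none of length $k-2$. Thus the length $k-1$ delivered by the multiclass support vector machine is the best that a polynomial-time algorithm can promise. This holds for every fixed $k\ge4$, and also for growing $k$.

One might hope to escape this result by tolerating errors, or by using discrete codes, kernels or a deep network on top of the classifiers. In Sec. 5 we show that none of these saves a polynomial factor in length. Given Gaussian classes, it is NP-hard to tell whether a code of length $k^\epsilon$ has exponentially small error, or every function of $k^{1-\epsilon}$ linear classifiers is wrong on almost all instances.

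Several ingredients are borrowed. Storing an assignment in the digits of one real number goes back to hardness proofs for programs with a single nonconvex term [15, 14]. We also use disjunctive formulations [3], fingerprinting by primes [11] and Plaisted's encoding of assignments by roots of unity [17]. Large random multiples of linear equations were used to build hard learning problems in [9], and low-rank pseudo-moments were decoded in [10]. Our main new steps are to decode an assignment from a single linear dependency among any number of rows (Sec. 3), and to bound how many groups of classes a few linear functions can serve (Sec. 5.3).

## 2 Codes with linear classifiers

Let $S=\{(x_1,y_1),\dots,(x_m,y_m)\}$ be a sample with $x_i\in\mathbb Q^n$ and $y_i\in\{1,\dots,k\}$. A *code of length $l$* consists of a matrix $M\in\mathbb R^{k\times l}$, classifiers $\bar h(x)=Wx$ with $W\in\mathbb R^{l\times n}$, and offsets $\beta\in\mathbb R^k$. The score of class $r$ is $\bar M_r\cdot Wx+\beta_r$, where $\bar M_r$ is row $r$ of $M$. An example is classified correctly if its label has strictly the highest score. The code is *consistent* with $S$ if all examples are classified correctly. The codes of [5] have no offsets, and we return to that case after Theorem 3.

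Put $A=MW$. Consistency is a system of linear inequalities in $(A,\beta)$, so linear programming finds a solution if there is one. Subtracting the last row of $A$ from all rows changes no prediction and leaves rank at most $k-1$. Hence a consistent code of length $k-1$ can be found efficiently whenever any consistent code exists.

If $(x,r)$ and $(x',s)$ are classified correctly and $r\ne s$, then adding the two score inequalities cancels the offsets and gives

$$(\bar A_r-\bar A_s)\cdot(x-x')>0. \tag{1}$$

More generally, a *decoder* is any measurable map $\psi:\mathbb R^l\to\{1,\dots,k\}$, used to predict $\psi(Wx)$. This covers the codes above, discrete codes over halfspaces with Hamming decoding, the kernel decoders of [5], and networks whose first layer has $l$ units.

Throughout, $\Psi$ is a 3-CNF formula on $N$ variables, with three distinct variables in each clause and no repeated clauses. We identify a polynomial $P$ with its coefficient vector. We write $\|P\|$ for the sum of the absolute values of the coefficients, so that $\|PP'\|\le\|P\|\,\|P'\|$.

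## 3 Finding a single linear dependency

Fix $D\ge1$ and let $\mu(\theta)=(1,\theta,\dots,\theta^D)^T$. We build a polytope of matrices with $D+1$ rows. A satisfying assignment, written as the digits of a number $\theta$, will give a matrix whose columns are all multiples of $\mu(\theta)$.

The idea behind the converse is as follows. A dependency among the rows is a polynomial with at most $D$ roots, so at most $D$ digit strings of each length lie near a root. A suitable prime gives these few strings different residues. The polytope keeps separate variables for each residue, and this lets us follow the strings one digit at a time.

### 3.1 The polytope

Let $B=10D$. For $z\in\{0,1\}^N$ put $\theta_t=\sum_{i>t}z_iB^{t-i}$. Then $0\le\theta_t\le2/B$ and $\theta_{t-1}=(z_t+\theta_t)/B$. For $b\in\{0,1\}$ let $T_b$ be the matrix with $T_b\,\mu(\theta)=\mu((b+\theta)/B)$. Its entries are nonnegative and its row sums are at most one.

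View a clause $C$ as three pairs $(t,b)$, satisfied if $z_t=b$ for one of them. We define a cone $\mathcal B$. An element $v$ consists of vectors $v_0$ and $v_{t,b}$, for $1\le t\le N$ and $b\in\{0,1\}$, with coordinates indexed by $j=0,\dots,D$. Writing $v_t=v_{t,0}+v_{t,1}$, the constraints are

$$0\le v_{t,b}(j)\le(2/B)^jv_{t,b}(0),\qquad v_{t-1}=T_0v_{t,0}+T_1v_{t,1}, \tag{2}$$

$$\sum_{(t,b)\in C}v_{t,b}(0)\ge v_0(0)\quad\text{for each clause }C. \tag{3}$$

Call $|v|=v_0(0)$ the *mass* of $v$. It equals $v_t(0)$ for every $t$, and all coordinates of $v$ lie in $[0,|v|]$. A satisfying assignment $z$ gives an element $v(z)\in\mathcal B$ with $v_0=\mu(\theta_0)$, $v_{t,z_t}=\mu(\theta_t)$ and $v_{t,1-z_t}=0$.

For each of the first $N^2D^2$ primes $p$, the polytope $\mathcal P$ has variables $V^p_{t,a}\in\mathcal B$ for $0\le t\le N$ and $0\le a<2p$. They obey three conditions.

- $|V^p_{0,0}|=1$, and $V^p_{0,a}=0$ for $a\neq0$.
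- For $t\ge1$ and $b=a\bmod 2$, the component $v_{t,1-b}$ of $V^p_{t,a}$ is zero.
- For $t<N$ and $0\le a<p$,

$$V^p_{t,a}+V^p_{t,a+p}=V^p_{t+1,2a}+V^p_{t+1,2a+1}. \tag{4}$$

For each $p$ and $t$ the masses sum to one, so all coordinates lie in $[0,1]$. For $\xi\in\mathcal P$ let $\Gamma(\xi)$ be the matrix whose columns are the $v_0$-components of all the $V^p_{t,a}$, with that of $V^2_{0,0}$ first.

We read a word $u\in\{0,1\}^t$ as a binary integer whose last digit is least significant. If $z$ satisfies $\Psi$, let $V^p_{t,a}=v(z)$ when $z_1\cdots z_t\equiv a\pmod{2p}$, and let $V^p_{t,a}=0$ otherwise. This is a point of $\mathcal P$, and each of its columns is $0$ or $\mu(\theta_0)$.

### 3.2 Following the roots

Let $P$ be a real polynomial of degree at most $D$ with $\|P\|=1$. For a word $u$ of length $t$ put $a_u=\sum_{i\le t}u_iB^{-i}$. Call $u$ *live* if $P$ has a complex root at distance less than $B^{-t}/2$ from $a_u$, and *dead* otherwise. For words of the same length these discs are disjoint. So at most $D$ words of each length are live.

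Define the linear function

$$\mathrm{dev}_u(v)=\sum_{i\le t}v_{i,1-u_i}(0),$$

which satisfies $0\le\mathrm{dev}_u(v)\le N|v|$ on $\mathcal B$. Let $\kappa=\frac12(5B^N)^{-D}$.

**Lemma 1** *If $u$ is dead, then $\kappa|v|\le|P\cdot v_0|+\mathrm{dev}_u(v)$ for every $v\in\mathcal B$.*

**Proof:** By Eq. (2),

$$v_{i-1}-T_{u_i}v_i=(T_{1-u_i}-T_{u_i})\,v_{i,1-u_i}.$$

The right side is a difference of two vectors with entries in $[0,v_{i,1-u_i}(0)]$. Telescoping gives $\|v_0-T_{u_1}\cdots T_{u_t}v_t\|_\infty\le\mathrm{dev}_u(v)$. Therefore

$$|P_u\cdot v_t|\le|P\cdot v_0|+\mathrm{dev}_u(v),$$

where, with $\zeta$ ranging over the roots of $P$,

$$P_u(\theta)=P(a_u+B^{-t}\theta)=P(a_u)\prod_\zeta\Big(1+\frac{B^{-t}}{a_u-\zeta}\,\theta\Big).$$

Since $u$ is dead, each fraction has modulus at most $2$. Also $0\le v_t(j)\le(2/B)^j|v|$ and $(1+4/B)^D<3/2$. Hence the nonconstant terms of $P_u$ contribute at most $\frac12|P(a_u)|\,|v|$ to $P_u\cdot v_t$, and

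$$|P_u\cdot v_t|\ge\tfrac12|P(a_u)|\,|v|.$$

Finally, each root satisfies $1+|\zeta|\le2+|a_u-\zeta|\le5B^N|a_u-\zeta|$. If $\gamma$ is the leading coefficient of $P$, then

$$1=\|P\|\le|\gamma|\prod_\zeta(1+|\zeta|)\le(5B^N)^D|P(a_u)|.\qquad ■$$

Now suppose that $\Psi$ is unsatisfiable. Take $\xi\in\mathcal P$ and let $\eta=\|P^T\Gamma(\xi)\|_\infty$. We bound $\eta$ from below.

Let $L_0$ contain only the empty word. Let $L'_{t+1}$ consist of the one-digit extensions of words in $L_t$, and let $L_{t+1}$ consist of the live words in $L'_{t+1}$. In total there are fewer than $ND^2$ pairs of words that lie in a common $L_t$. The difference of each pair has fewer than $N$ prime factors. So for one of our primes $p$, the words of every $L_t$ are distinct modulo $p$. The words of every $L'_{t+1}$ are then distinct modulo $2p$.

Fix this $p$ and write $V_{t,u}$ for $V^p_{t,\,u\bmod 2p}$. For a set $U$ of words of length $t$ with distinct residues, define the potential

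$$\Phi_t(U)=\sum_{u\in U}\mathrm{dev}_u(V_{t,u})+\sum_{a\text{ not the residue of a word of }U}|V_{t,a}|.$$

Initially $\Phi_0(L_0)=0$.

*Extending the words.* We claim that $\Phi_{t+1}(L'_{t+1})\le N\Phi_t(L_t)$. Consider Eq. (4) for one value of $a$. If neither $a$ nor $a+p$ is the residue of a word of $L_t$, the two sides of Eq. (4) contribute the same mass to their potentials. Otherwise one of them is the residue of a unique $u\in L_t$, and the other, $a'$, is the residue of no word of $L_t$. The second condition on $\mathcal P$ gives $\mathrm{dev}_{ub}(V_{t+1,ub})=\mathrm{dev}_u(V_{t+1,ub})$. So $u0$ and $u1$ together contribute

$$\mathrm{dev}_u(V_{t,u}+V_{t,a'})\le\mathrm{dev}_u(V_{t,u})+N|V_{t,a'}|.$$

Summing over $a$ proves the claim.

*Removing dead words.* At most $2D$ words are removed from $L'_{t+1}$. By Lemma 1 their total mass is at most $(2D\eta+\Phi_{t+1}(L'_{t+1}))/\kappa$. Together with the claim, this gives

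$$\Phi_{t+1}(L_{t+1})+\eta\le\frac{3ND}{\kappa}\big(\Phi_t(L_t)+\eta\big).$$

Every $u\in L_N$ falsifies a clause, so Eq. (3) gives $|V_{N,u}|\le\mathrm{dev}_u(V_{N,u})$. Thus $\Phi_N(L_N)$ is at least the total mass, which is one. It follows that $\eta\ge(\kappa/(3ND))^N$. We summarize the construction as follows.

**Theorem 2** *Given $\Psi$ and $D\ge1$, one can construct in time polynomial in $N$ and $D$ a rational polytope $\mathcal P\subseteq[0,1]^d$ and a linear map $\Gamma$ into the $(D+1)\times d'$ matrices with the following properties.*

1. *If $\Psi$ is satisfiable, then some $\xi\in\mathcal P$ has $\Gamma(\xi)=\mu(\theta)s^T$, where $\theta\in[0,1]$, $s\in\{0,1\}^{d'}$ and $s_1=1$. This matrix has rank one.*
2. *If $\Psi$ is unsatisfiable, then $\|P^T\Gamma(\xi)\|_\infty\ge2^{-\mathrm{poly}(N,D)}\|P\|$ for all $\xi\in\mathcal P$ and $P\in\mathbb R^{D+1}$. In particular, every $\Gamma(\xi)$ has full rank $D+1$.*

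## 4 Finding a short consistent code

We now turn the polytope into a sample. There is one class for each of the $k-1$ rows, and one reference class. Examples close to the decision boundaries force any consistent code to contain an approximate point of $\mathcal P$.

**Theorem 3** *For every $k\ge4$ the following promise problem is NP-hard, under a reduction that runs in time polynomial in $N$ and $k$.*

`Input:` *A labeled sample $S$ with $k$ classes.*

`Yes:` *Some code of length $2$ is consistent with $S$.*

`No:` *No code of length $k-2$ is consistent with $S$.*

**Proof:** Apply Theorem 2 with $D=k-2$. If $\mathcal P$ is empty, which linear programming detects, then $\Psi$ is unsatisfiable and we output one instance carrying all $k$ labels. Otherwise, add a coordinate $\xi_0$ and write

$$\mathcal P=\{\xi:\ \xi_0=1,\ \ g\cdot\xi\ge0\text{ for all }g\in\mathcal I\}.$$

The polynomials $f_r(\theta)=(\theta+r)^D$, for $r=1,\dots,k-1$, form a basis of the polynomials of degree at most $D$. Let $F_{r,j}$ be the vector for which $F_{r,j}\cdot\xi$ is entry $j$ of $f_r^T\Gamma(\xi)$.

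An instance is a pair $x=(x',x'')$. The part $x'$ is indexed like $\xi$, with unit vectors $e_i$. The part $x''$ lies in $\mathbb R^{d'}$, with unit vectors $e'_j$. Put

$$\tau_r=4r+2,\qquad \pi_r=-\sum_{i<r}\tau_i(F_{i+1,1}-F_{i,1}),\qquad o_r(\tau)=(-\tau F_{r,1}-\pi_r,\ \tau e'_1).$$

Let $\delta=2^{-\mathrm{poly}(N,k)}$ be sufficiently small. The sample consists of the following examples, for all $i$ and $j$, all $g\in\mathcal I$ and both signs.

| Type | Instance | Label | Range |
|---|---|---|---|
| 1 | $o_r(4r)-(\delta e_0,\,0)$ | $k$ | $r\le k-1$ |
| 2 | $o_r(4r)+(\delta e_0+g,\,0)$ | $r$ | $r\le k-1$ |
| 3 | $o_r(4r)+(\delta e_0,\,0)\pm(-F_{r,j},\,e'_j)$ | $r$ | $r\le k-1$ |
| 4 | $o_r(\tau_r)+(2e_0,\,-\delta e'_1)$ | $r$ | $r\le k-2$ |
| 5 | $o_r(\tau_r)+(2e_0\pm e_i,\,\delta e'_1)$ | $r+1$ | $r\le k-2$ |

$(\Rightarrow)$: Suppose $\Psi$ is satisfiable, and take $\xi,\theta,s$ from Theorem 2. Use the classifiers $h_1=\xi\cdot x'$ and $h_2=s\cdot x''$. Give class $k$ the score $0$, and give class $r<k$ the score

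$$h_1+f_r(\theta)h_2+\pi_r\cdot\xi.$$

We have $F_{r,j}\cdot\xi=f_r(\theta)s_j$. So for $r\le k-2$, the score of $r+1$ minus the score of $r$ is $(f_{r+1}(\theta)-f_r(\theta))(h_2-\tau_r)$, and the first factor is positive. Therefore $r$ is the best of the first $k-1$ classes whenever $|h_2-4r|<2$. At the point $o_r(\tau)$ we have $h_2=\tau$, and the score of $r$ is $0$.

In types 1–3 we have $|h_2-4r|\le1$. The score of $r$ is $-\delta$ in type 1 and at least $\delta$ in types 2 and 3. In type 4, $h_2=\tau_r-\delta$ and the score of $r$ is $2-\delta f_r(\theta)>0$. In type 5, $h_2=\tau_r+\delta$ and the score of $r+1$ is at least $2-\xi_i>0$. Thus every example is classified correctly.

$(\Leftarrow)$: Suppose a code of length $k-2$ is consistent with $S$. Write $\bar A_r-\bar A_k=(\xi^r,\zeta^r)$ and $\lambda_r=\xi^r_0$. Apply Eq. (1) to types 2 and 3 against type 1, and to type 5 against type 4. We get

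$$g\cdot\xi^r>-2\delta\lambda_r, \tag{5}$$

$$|\zeta^r_j-F_{r,j}\cdot\xi^r|<2\delta\lambda_r, \tag{6}$$

$$\|\xi^{r+1}-\xi^r\|_\infty<2\delta(\zeta^{r+1}_1-\zeta^r_1). \tag{7}$$

By Eq. (6) every $\lambda_r$ is positive. Rescale so that the largest, $\lambda_{r_0}$, equals one. Below, $O^*(\delta)$ denotes a quantity bounded by $2^{\mathrm{poly}(N,k)}\delta$, where the polynomial depends on neither $\delta$ nor the code.

By Eq. (5) and Fact A1 in App. A, each $\xi^r/\lambda_r$ is within $O^*(\delta)$ of $\mathcal P$. Hence $\|\xi^r\|_\infty\le2$, and Eq. (6) gives $|\zeta^r_1|\le2^{\mathrm{poly}(N,k)}$. By Eq. (7), all the $\xi^r$ are within $O^*(\delta)$ of $\xi^{r_0}$, and therefore of a single point $\xi\in\mathcal P$. Using Eq. (6) again,

$$\|\zeta^r-f_r^T\Gamma(\xi)\|_\infty=O^*(\delta)\qquad\text{for all }r<k.$$

The $k-1$ vectors $\bar A_r-\bar A_k$ lie in the row space of $W$, which has dimension at most $k-2$. So $\sum_r\alpha_r\zeta^r=0$ for some $\alpha\ne0$. Scale $\alpha$ so that $P=\sum_r\alpha_rf_r$ has $\|P\|=1$. The $f_r$ are a basis with integer coefficients of polynomial bit length, so Cramer's rule gives $\|\alpha\|_1\le2^{\mathrm{poly}(k)}$. Thus $\|P^T\Gamma(\xi)\|_\infty=O^*(\delta)$. For $\delta$ small enough, part 2 of Theorem 2 shows that $\Psi$ is satisfiable. ■

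The numbers in Theorem 3 cannot be improved unless P = NP. Length $k-1$ is attainable, which also settles $k\le3$. For fixed $k$, a code of length $1$ can be found by trying each order of the classes along the line and solving a linear program.

For codes without offsets, append a constant coordinate to every instance. The gap is then between length $3$ and length $k-1$, for every $k\ge5$. By the usual argument [16], Theorem 3 also shows that codes of length $2$ cannot be PAC learned in polynomial time by codes of length $k-2$, unless NP = RP.

## 5 Codes with general decoders

Theorem 3 concerns exact consistency and linear scores. We now drop both restrictions.

**Theorem 4** *Fix $\epsilon$ such that $1/\epsilon\ge3$ is an integer. The following promise problem is NP-hard.*

`Input:` *The rational means and covariance matrices of $k$ equally likely Gaussian classes in $\mathbb R^n$, where $n$ is polynomial in $k$.*

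`Yes:` *Some code of length at most $k^\epsilon$ has error at most $2^{-k}$.*

`No:` *For every $W$ with at most $k^{1-\epsilon}$ rows and every decoder $\psi$, the prediction $\psi(Wx)$ is correct with probability at most $k^{-\epsilon/4}$.*

The classes come in groups. The classes within a group can be told apart only by a linear function that nearly solves a system of equations belonging to that group. A satisfying assignment solves all these systems inside one small subspace. We show that without such an assignment, a subspace serves few more groups than its dimension.

### 5.1 The construction

Let $p_1<\dots<p_N$ be the first $N$ primes, and let $\Pi$ be their product. As in [17], a $\Pi$-th root of unity $\omega$ encodes the assignment in which variable $i$ is true if and only if $\omega^{\Pi/p_i}=1$. Every assignment arises in this way.

For a clause $C$, let $m_C$ be the product of its three primes and put $g_C=\Pi/m_C$. Whether $\omega$ satisfies $C$ depends only on the order of $\omega^{g_C}$, which divides $m_C$. Let $F_C$ be the product of the cyclotomic polynomials of the satisfying orders. It is a monic integer polynomial of degree at most $m_C$, with $\|F_C\|\le2^{m_C}$. The root $\omega$ satisfies $C$ exactly when $F_C(\omega^{g_C})=0$.

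Multiply the prime factors of each $g_C$ in increasing order, and let $\mathcal G$ be the set of all partial products, including $1$. We call its elements *strides*. Every stride $g\ne1$ has the form $pg'$ with $g'\in\mathcal G$ and $p\le p_N$ prime. Set

$$q=16/\epsilon,\qquad\nu=2|\mathcal G|+2,\qquad k=\nu^q,\qquad Q=\nu^8,\qquad T=\nu^{q-8},\qquad R=\nu^{q-15}.$$

There will be $T$ groups of $Q$ classes each.

Choose positive integers $d_1,\dots,d_T$ such that no nonempty signed sum of at most $2q$ of them, with distinct indices, is zero. A greedy choice gives $d_y\le(2T+1)^{2q}$. Put

$$D=R\max_yd_y,\qquad K=\max\{k,\ p_ND,\ p_N^3\},\qquad J=K^8,\qquad\eta=2^{-K^6},\qquad\delta=2^{-2K^9}.$$

For fixed $\epsilon$, $K$ is polynomial in $N$. We use without comment that $K\ge100$, that $2D$, $R$, $N$ and $m_C$ are at most $K$, and that $\Pi\le2^K$.

Let $E=\{i+gj:\ 0\le i\le K,\ 0\le j\le2J,\ g\in\mathcal G\}$. This set of integers has polynomial size. For $X\in\mathbb R^E$ and a complex polynomial $P$ write

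$$X[P]=\sum_{e\in E}P_eX(e).$$

The system of group $y$ has unknowns $w=(X,(X_g)_{g\in\mathcal G})$, with every block in $\mathbb R^E$. Its equations are

$$X[\theta^iF_C(\theta^{g_C})]=0\qquad(\text{all }C,\ \ 0\le i\le K), \tag{8}$$

$$X_g[\theta^{i+gj}]=X[\theta^{i+g(j+d_y)}]\qquad(g\in\mathcal G,\ \ 0\le i\le K,\ \ 0\le j\le J+D). \tag{9}$$

Write this system as $L_yw=0$, and let $e_0$ be the unit vector of the coordinate $X(0)$.

The classes are the pairs $(y,c)$ with $1\le y\le T$ and $1\le c\le Q$. An instance of class $(y,c)$ is

$$x=(x_0,x')=(y,\ c\,e_0)+Q2^{-K}\gamma+\frac Q\delta\,(0,\ L_y^T\gamma'), \tag{10}$$

where $\gamma$ and $\gamma'$ are independent standard Gaussian vectors. The covariance $\Sigma_y$ depends only on $y$. The dimension is $n\le6K^{11}$, and all parameters can be computed in polynomial time.

### 5.2 From recurrences to an assignment

Call $X$ *recurrent along $g$* if some real polynomial $P$ of degree at most $D$ with $\|P\|=1$ satisfies

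$$|X[\theta^{i+gj}P(\theta^g)]|\le\eta\qquad(0\le i\le K,\ \ 0\le j\le J).$$

**Lemma 5** *Suppose that $X(0)=1$, that $\|X\|_\infty\le2^K$, and that each of Eqs. (8) holds up to an error of $\eta$. If $X$ is recurrent along every stride, then $\Psi$ is satisfiable.*

**Proof:** *Step 1: removing large roots.* Factor the polynomial for stride $g$ as

$$P=c\,P_g\prod_{|a|>2}(1-\theta/a),$$

where $P_g$ is monic with all roots of modulus at most $2$. Then $\|P_g\|\le3^D$ and $|c|\ge3^{-D}$. Let $U=\prod_{|a|>2}\sum_{j<K^6}(\theta/a)^j$. It has norm at most $2^D$ and degree at most $K^7$. The polynomial

$$UP/c=P_g\prod_{|a|>2}\big(1-(\theta/a)^{K^6}\big)$$

differs from $P_g$ by at most $6^D\eta$ in norm. Since $K+K^7\le J$, we obtain

$$|X[\theta^{i+gj}P_g(\theta^g)]|\le6^D\eta+6^D2^K\eta\le2^{4K}\eta\qquad(0\le i,j\le K). \tag{11}$$

*Step 2: isolating one root.* Let $\alpha=2^{-K^4}$, and note that $2^{4K}\eta\le3^{-D}\alpha^{D+1}$. Let $a_1,\dots,a_s$ be the roots of $P_1$, and put $U_r=\prod_{i\le r}(\theta-a_i)$ for $0\le r\le s$. Choose $r$ to maximize $|X[U_r]|\alpha^{-r}$. Since $X[U_0]=1$, we have $|X[U_r]|\ge\alpha^D$. By Eq. (11), this forces $r<s$.

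Define $a=a_{r+1}$ and $Z[P]=X[U_rP]/X[U_r]$. Since $\|U_r\|\le3^D$ and $\deg U_r\le K$, Eqs. (8) and (11) give

$$|Z[F_C(\theta^{g_C})]|\le\alpha,\qquad|Z[\theta^{gj}P_g(\theta^g)]|\le\alpha\quad(0\le j\le K). \tag{12}$$

We claim that $|X[\theta^jU_t]|\le3^j\alpha|X[U_r]|$ for $r<t\le s$ and $j\le K$. For $j=0$ this follows from the choice of $r$, and for $t=s$ from Eq. (11). The other cases follow by induction on $j$, because $\theta U_t=a_{t+1}U_t+U_{t+1}$.

The case $t=r+1$ says that $|Z[\theta^{j+1}]-aZ[\theta^j]|\le3^j\alpha$. As $Z[1]=1$ and $|a|\le2$, it follows that $|Z[\theta^j]-a^j|\le3^j\alpha$ for $j\le K$.

*Step 3: passing to longer strides.* Let

$$\alpha_g=\max\Big\{\alpha,\ \max_{j\le K}|Z[\theta^{gj}]-a^{gj}|\Big\},$$

so that $\alpha_1\le3^K\alpha$. Suppose that $g=pg'$ and $\alpha_{g'}\le2^{-K^3}$. Put $b=a^g$ and $u_j=Z[\theta^{gj}]-b^j$. Since $pD\le K$, we have $|u_j|\le\alpha_{g'}$ for $j\le D$.

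By Eq. (12), $|P_g(b)|\le2\cdot3^D\alpha_{g'}<1$. So $b$ is within distance one of a root of $P_g$, and $|b|\le3$. By Eq. (12) again, for $j\le K$,

$$\Big|\sum_i(P_g)_i\,u_{j+i}\Big|\le\alpha+3^K|P_g(b)|\le3^{2K}\alpha_{g'}.$$

Since $P_g$ is monic, this bounds each $u_j$ in terms of its predecessors. Start with the bound $3^{2K}\alpha_{g'}$ on $u_0,\dots,u_D$. Each further term multiplies the bound by at most $\|P_g\|\le3^D$. Hence

$$\alpha_g\le3^{DK+2K}\alpha_{g'}\le2^{2K^2}\alpha_{g'}.$$

Every stride is reached from $1$ in at most $N$ such steps. Since $2^{2K^2N}3^K\alpha\le2^{-K^3}$, induction gives $\alpha_g\le2^{-K^3}$ for all strides.

*Step 4: rounding.* By Eq. (12), $|F_C(a^{g_C})|\le\alpha+2^{K-K^3}\le2^{-2K^2}$. As $F_C$ is monic of degree at most $K$, we can write $a^{g_C}=\zeta(1+u)$ with $F_C(\zeta)=0$ and $|u|\le2^{-2K}$.

The number $\omega_C=a(1+u)^{-1/g_C}$ satisfies $\omega_C^{g_C}=\zeta$. It is therefore a $\Pi$-th root of unity that satisfies $C$. The binomial series gives $|a-\omega_C|\le2|u|<2/\Pi$. Distinct $\Pi$-th roots of unity are at least $4/\Pi$ apart, so all the $\omega_C$ coincide. Their common value satisfies $\Psi$. ■

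### 5.3 From few classifiers to recurrences

The next lemma is a stable version of a simple fact. The nonzero members of an $R$-dimensional space of polynomials have only $R$ different degrees. If the space contains both $u\neq0$ and $\theta^{d_y}u$, then $d_y$ is a difference of two of these degrees. By our choice of the $d_y$, few of them can be such differences.

**Lemma 6** *Fix a stride $g$ and a subspace $Y\subseteq\mathbb R^E$ of dimension at most $R$. Let $\mathcal Y$ be a set of groups. Suppose that for each $y\in\mathcal Y$ there are $X^y,X^y_g\in Y$, of Euclidean norm at most $2^K$, such that*

- *each of Eqs. (9) for $g$ and $y$ holds up to an error of $\delta$, and*
- *$X^y$ is not recurrent along $g$.*

*Then $|\mathcal Y|\le2R^{1+1/q}$.*

**Proof:** Assume that $\mathcal Y$ is not empty.

*Step 1: mapping $Y$ to polynomials.* Let $\{Y_t\}$ be an orthonormal basis of $Y$. Let $a_y$ and $b_y$ be the coordinate vectors of $X^y$ and $X^y_g$. Their entries have modulus at most $2^K$. For a row vector $c=(c_t)$ of polynomials, define the seminorm

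$$\Lambda(c)=\max_{0\le i\le K,\ 0\le j\le J}\Big|\sum_tY_t[\theta^{i+gj}c_t(\theta^g)]\Big|\ \le\ \sum_t\|c_t\|.$$

Let $H$ be the polynomial matrix with rows $H_y=\theta^{d_y}a_y-b_y$ for $y\in\mathcal Y$. The two hypotheses imply that every real polynomial $U$ of degree at most $D$ satisfies

$$\Lambda(UH_y)\le\delta\|U\|,\qquad\Lambda(Ua_y)\ge\eta\|U\|. \tag{13}$$

Let $m_r$ be the largest norm of an $r\times r$ minor of $H$. We take $m_0=1$, and $m_r=0$ if there is no such minor. Put $\rho=\sqrt\delta=2^{-K^9}$ and choose $r$ to maximize $m_r\rho^{-r}$. Then $m_r>0$, $m_{r+1}\le\rho m_r$ and $m_{r-1}\le m_r/\rho$.

Let $\Delta$ be an $r\times r$ minor of norm $m_r$, on rows $I$ and columns $I'$. Its degree is at most $D$. For $t\notin I'$, border this submatrix with a last row taken from $c$ and with last column $t$. Let $\phi_t(c)$ be the resulting determinant divided by $m_r$. The map $\phi_t$ is linear over $\mathbb R[\theta]$, and $\|\phi_t(H_y)\|\le\rho$ for all $y\in\mathcal Y$.

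Let $U_i$ be the minor $\Delta$ with row $i$ replaced by the corresponding entries of $a_y$. Then $\deg U_i\le D$ and $\|U_i\|\le R2^Km_{r-1}$. With $\mathbf 1_t$ denoting the unit row vectors, we have

$$\Delta\,a_y=\sum_{i\in I}U_iH_i+m_r\sum_{t\notin I'}\phi_t(a_y)\,\mathbf 1_t.$$

On the columns in $I'$ this is Cramer's rule. On any other column it is the expansion of the bordered determinant. Apply $\Lambda$, use Eq. (13) and divide by $m_r$. This gives

$$\eta\le R^22^K\rho+\sum_{t\notin I'}\|\phi_t(a_y)\|.$$

Define $\phi=\sum_{t\notin I'}\theta^{(D+1)t}\phi_t$. On a constant vector each $\phi_t$ has degree at most $D$, so the summands have disjoint supports. Consequently

$$\|\phi(a_y)\|\ge\eta/2,\qquad\|\theta^{d_y}\phi(a_y)-\phi(b_y)\|\le R\rho. \tag{14}$$

Let $Y'$ be the image of the constant vectors under $\phi$. It is a real space of dimension $R'$, with $1\le R'\le R$. Its members, and the polynomials in Eq. (14), have degree at most $K^3$.

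*Step 2: a stable substitute for the degree.* Write a basis of $Y'$ as the rows of a coefficient matrix. For each $R'$-element set $A\subseteq\{0,\dots,K^3\}$, let $\pi_A$ be the minor on the columns $A$. The function

$$\tau\mapsto\max_{A:\,\pi_A\ne0}\Big(\log_2|\pi_A|+\tau\sum_{i\in A}i\Big)$$

is convex and piecewise linear, with integer slopes in $[0,K^4]$. It has at most $K^4$ breakpoints. So it is linear on some interval $[\tau-K,\tau+K]\subseteq[0,3K^5]$. Fix a set $A$ that attains the maximum at $\tau$. It then attains the maximum on the whole interval.

The space $Y'$ has a basis $\theta^i+\sum_{j\notin A}c_{ij}\theta^j$, for $i\in A$, where $|c_{ij}|=|\pi_{(A\setminus\{i\})\cup\{j\}}/\pi_A|$. Maximality at the two endpoints gives $|c_{ij}|2^{\tau j}\le2^{-K}2^{\tau i}$.

Call $|u_j|2^{\tau j}$ the *weight* of position $j$ in a polynomial $u$. For $u\in Y'$, the weight of any position outside $A$ is then at most $R2^{-K}\le1/4$ times the largest weight.

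Take $y\in\mathcal Y$, and let $i$ be a heaviest position of $\phi(a_y)$. Then $i\in A$. The position $i+d_y$ is heaviest in $\theta^{d_y}\phi(a_y)$, and by Eq. (14) its weight $\lambda$ is at least $\eta/(2K^3+2)$. Also by Eq. (14), the weights of $\phi(b_y)$ differ from those of $\theta^{d_y}\phi(a_y)$ by at most $R\rho\,2^{3K^8}\le\lambda/2$. So in $\phi(b_y)\in Y'$, position $i+d_y$ has at least a third of the largest weight. Hence $i+d_y\in A$.

*Step 3: counting.* Form a graph on $A$ with one edge $\{i,i+d_y\}$ for each $y\in\mathcal Y$. The $d_y$ are distinct and positive, so the graph is simple. A cycle of length at most $2q$ would give a vanishing signed sum of at most $2q$ of them. So there is no such cycle, and Fact A2 in App. A bounds the number of edges by $2R^{1+1/q}$. ■

### 5.4 Completing the reduction

**Proof of Theorem 4:** Suppose first that $\omega$ encodes a satisfying assignment. Define $w_y$ by

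$$X(e)=\mathrm{Re}\,\omega^e,\qquad X_g(e)=\mathrm{Re}\,\omega^{e+gd_y}.$$

Then $L_yw_y=0$, $w_y\cdot e_0=1$ and $\|w_y\|_2^2\le n$. The block $X$ does not depend on $y$, and each block $X_g$ is a combination of $(\mathrm{Re}\,\omega^e)_e$ and $(\mathrm{Im}\,\omega^e)_e$. So the $w_y$ span a space of dimension at most $2|\mathcal G|+1$. For every $\Theta>0$, giving class $(y,c)$ the score

$$\Theta\,(2yx_0-y^2)+2c\,(w_y\cdot x')-c^2$$

therefore defines a code of length at most $\nu\le k^\epsilon$.

An instance of class $(y,c)$ with $|x_0-y|<\frac12$ and $|w_y\cdot x'-c|<\frac12$ is classified correctly once $\Theta$ is large. By Eq. (10) and Chebyshev's inequality, one of these conditions fails with probability at most $8nQ^24^{-K}<2^{-k}$. By dominated convergence, some finite $\Theta$ gives error at most $2^{-k}$.

Now let $W$ be any matrix with at most $k^{1-\epsilon}=\nu^{q-16}$ rows, and let $V$ be its row space. Under $W$, the classes of group $y$ become Gaussians with a common covariance. The Mahalanobis distance between consecutive ones is

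$$\sigma_y=\max\{v\cdot(0,e_0):\ v\in V,\ v^T\Sigma_yv\le1\},$$

and their total variation distance is at most $\sigma_y$. Their densities $f_1,\dots,f_Q$ satisfy $\max_cf_c\le f_1+\sum_c(f_{c+1}-f_c)_+$. Hence, for any decoder, the probabilities of a correct answer on the $Q$ classes of group $y$ sum to at most $1+Q\sigma_y$.

Call $y$ *exposed* if $\sigma_y>1/Q$. If at most $\nu^{q-13}$ groups are exposed, then every decoder has accuracy at most

$$\frac{2T+Q\nu^{q-13}}{k}=2\nu^{-8}+\nu^{-5}\le\nu^{-4}=k^{-\epsilon/4}. \tag{15}$$

It remains to bound the number of exposed groups when $\Psi$ is unsatisfiable. If $y$ is exposed, some $v=(v_0,w)\in V$ has $w\cdot e_0=1$ and $v^T\Sigma_yv\le Q^2$. By Eq. (10) this means

$$4^{-K}\|v\|_2^2+\delta^{-2}\|L_yw\|_2^2\le1.$$

So $w=(X,(X_g))$ has $X(0)=1$, has norm at most $2^K$, and satisfies Eqs. (8) and (9) up to $\delta$. By Lemma 5, there is a stride along which $X$ is not recurrent.

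Let $Y\subseteq\mathbb R^E$ be the span of all blocks of all vectors in $V$. Its dimension is at most $(|\mathcal G|+1)\nu^{q-16}\le R$. Applying Lemma 6 to each stride, the number of exposed groups is at most

$$2|\mathcal G|\,R^{1+1/q}\le\nu\cdot R\cdot\nu=\nu^{q-13}.\qquad ■$$

**Corollary 7** *Unless NP = RP, no polynomial-time learner does the following. Given random examples from a Yes instance of Theorem 4, rounded to polynomially many bits, it outputs with probability at least $2/3$ a rational matrix $W$ with at most $k^{1-\epsilon}$ rows for which some decoder has accuracy above $k^{-\epsilon/4}$ on the Gaussian classes.*

**Proof:** Given $\Psi$, run the learner on rounded examples from Eq. (10), which can be generated with negligible statistical error. Compute each $\sigma_y^2$ by rational linear algebra. Accept if $W$ has at most $k^{1-\epsilon}$ rows and more than $\nu^{q-13}$ groups are exposed. An unsatisfiable formula is never accepted. By Eq. (15), a satisfiable formula is accepted whenever the learner succeeds. ■

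## 6 Conclusions and future research

Continuous codes make code design tractable when the classifiers are given. We have shown that this tractability does not extend to choosing a short code and its classifiers together. For consistent codes, the trivial length $k-1$ is the best polynomial-time guarantee, even when two columns suffice. With errors and arbitrary decoders, the trivial length remains optimal up to a factor of $k^\epsilon$. The obstacle is the demand for a short code, since all our Yes instances can be learned with length $k-1$ by linear programming.

Our results leave three questions. First, both constructions use exponentially small margins. For fixed $k$ this cannot be relaxed to inverse-polynomial margins. If the entries of $M$ and the classifier outputs are bounded by one and the margin is $\gamma$, one can search a grid of $(l/\gamma)^{O(kl)}$ matrices and solve a linear program for each. We have not determined the best gap for growing $k$ and inverse-polynomial margins.

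Second, the good code in Theorem 4 has length $k^\epsilon$. We do not know whether the same lower bound of $k^{1-\epsilon}$ holds when that length is constant.

Third, keeping only $l+1$ classes gives accuracy about $(l+1)/k$ with length $l$. At $l=k^{1-\epsilon}$ this is about $k^{-\epsilon}$, while Theorem 4 excludes accuracy above $k^{-\epsilon/4}$. The exact exponent remains open.

## A Two standard facts

**Fact A1** (Hoffman's bound; see [19, Theorem 10.5]). *Let $Gx\ge b$ be a feasible rational system of encoding length $L$. If a real vector violates each inequality by at most $\delta$, then it is within $\ell_\infty$-distance $2^{\mathrm{poly}(L)}\delta$ of a solution.*

**Fact A2** (Moore bound). *A simple graph on at most $R$ vertices with no cycle of length at most $2q$ has at most $2R^{1+1/q}$ edges.*

Indeed, if there were more edges, repeatedly deleting vertices of degree at most $2R^{1/q}$ would leave a nonempty graph of minimum degree above $R^{1/q}+1$. More than $R$ paths of length $q$ would leave any of its vertices, and they would all have different endpoints.
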